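# A Characterization of the Continua of Accumulation Points of Steepest Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The accumulation points of a bounded sequence generated by steepest descent with the Armijo step-size form a single point or a continuum. We determine which continua in $\mathbb R^n$, $n\ge2$, occur. For objective functions of class $C^2$, and equally for those of class $C^\infty$, they are exactly the continua that are boundaries of connected open sets. For the classes $C^1$ and $C^{1,\alpha}$, $0<\alpha\le1$, they are characterized by a metric condition on finite chains. Every nowhere dense continuum occurs in the class $C^{1,1}$ after an arbitrarily small homeomorphism of $\mathbb R^n$, yet some nowhere dense continua occur for no $C^1$ function. In the plane, the standard Sierpiński carpet occurs in the class $C^{1,\alpha}$ if and only if $\alpha\le 1-\log2/\log3$.

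## CONTENTS

1. Introduction
2. Sequences of Gradient Type
3. Twice Continuously Differentiable Functions
4. Functions with Continuous or Hölder Gradients
5. Applications of the Chain Condition
6. Conclusions

References

Appendix

## 1. Introduction

Convergence theorems for monotonic algorithms often end in an alternative: either the iterates converge, or their accumulation points form a continuum. The alternative goes back to Ostrowski [8]. Meyer [7, Theorem 2.4] derives it from a forcing function and a bound on the step-length, and his running example is steepest descent with the Armijo step-size. It is known that a circle can occur for gradient methods (see [1], [3], [4], [10]), and that no continuum occurs for analytic functions [1]. These facts do not tell us how much more can be said about the continuum in Meyer's theorem.

This report answers that question for Meyer's example by giving necessary and sufficient conditions. The answer changes between a Lipschitz gradient and a continuous Hessian. With a Lipschitz gradient, the only conclusion invariant under homeomorphisms of $\mathbb R^n$ that can be added is that the continuum is nowhere dense, although there are further metric restrictions. With a continuous Hessian, the continuum must be the boundary of a connected open set, and no further differentiability restricts it more. (The closest earlier characterizations that we know of concern continuous flows [6], [13]. They are compared with our results in the Appendix.)

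Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm. A *continuum* is a compact connected set with more than one point. For the continuum $K\subset\mathbb R^n$ under discussion we write

$$d(x)\equiv\operatorname{dist}(x,K),\qquad K_\eta\equiv\{x\mid d(x)<\eta\}.$$

For $0<\alpha\le1$, the class $C^{1,\alpha}$ consists of the functions on $\mathbb R^n$ whose gradients are locally Hölder continuous with exponent $\alpha$. We put $C^{1,0}\equiv C^1$.

## 2. Sequences of Gradient Type

Let $\phi\in C^1$. By *steepest descent* we mean the method of [7, Example 1]. It sets $x_{i+1}=x_i-\lambda_i\nabla\phi(x_i)$, where $\lambda_i$ is the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that

$$\phi(x_i)-\phi(x_i-\lambda\nabla\phi(x_i))\ge\tfrac12\lambda\|\nabla\phi(x_i)\|^2 .$$

A continuum $K$ is *attainable* in a class of functions if, for some $\phi$ in that class, steepest descent generates a bounded sequence whose set of accumulation points is $K$.

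Our necessary conditions hold for a wider family of sequences. We say that $\{x_i\}$ is of *gradient type* if $\nabla\phi$ vanishes at its accumulation points and there are $c_1,c_2>0$ such that, for all $i$,

$$\phi(x_i)-\phi(x_{i+1})\ge c_1\|\nabla\phi(x_i)\|\,\|x_i-x_{i+1}\|,\tag{2.1}$$

$$\|x_i-x_{i+1}\|\le c_2\|\nabla\phi(x_i)\|.\tag{2.2}$$

Steepest descent sequences are of gradient type, with $c_1=\frac12$ and $c_2=1$ (see [7, Examples 1 and 2]). So is every sequence satisfying Meyer's two inequalities with forcing function a positive multiple of $\|\nabla\phi\|^2$ and step-length bound a multiple of $\|\nabla\phi\|$. We first collect the standard properties.

**Lemma 2.1:** Let $\{x_i\}$ be bounded and of gradient type, and let its set $K$ of accumulation points have more than one element. Then $K$ is a nowhere dense continuum containing no $x_i$, and $\phi$ is constant on $K$. If this constant is normalized to be $0$, then

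$$0<\sum_{j\ge i}\|x_j-x_{j+1}\|^2\le (c_2/c_1)\,\phi(x_i).\tag{2.3}$$

**Proof:** The values $\phi(x_i)$ are non-increasing, so $\phi$ equals their limit on $K$. By (2.1) and (2.2), the decrease at step $j$ is at least $(c_1/c_2)\|x_j-x_{j+1}\|^2$. Summation gives (2.3), the sum being positive because the sequence does not converge. The steps therefore tend to $0$, and $K$ is connected by Ostrowski's theorem [8]. If some $x_i$ were in $K$, the sequence would be constant from then on by (2.2). Hence every point of $K$ is a limit of points outside $K$. □

We always use this normalization. We also need a standard topological fact.

**Lemma 2.2:** If $K$ is a continuum, $U$ is a component of $\mathbb R^n\setminus K$, and $\eta>0$, then $U\cap K_\eta$ is connected.

**Proof:** The set $K_\eta$ is connected and meets every component of $\mathbb R^n\setminus K$. Hence the union $V$ of $K_\eta$ and all components other than $U$ is open and connected. We have $U\cup V=\mathbb R^n$ and $U\cap V=U\cap K_\eta$. In the exact Mayer–Vietoris sequence

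$$H_1(\mathbb R^n)\to\tilde H_0(U\cap V)\to\tilde H_0(U)\oplus\tilde H_0(V)$$

the outer groups vanish, so the middle one does too. □

The results to be obtained are summarized in Table 1.

**Table 1**

| Class of $\phi$ | Attainable continua | Attainable after some homeomorphism of $\mathbb R^n$ |
|---|---|---|
| $C^{1,\alpha}$, $0\le\alpha\le1$ | Those satisfying the chain condition of order $\alpha$ (Theorem 4.2) | All nowhere dense continua (Theorem 5.1) |
| $C^k$, $2\le k\le\infty$ | Those that are boundaries of connected open sets (Corollary 3.4) | The same continua |
| Analytic | None [1] | None |

## 3. Twice Continuously Differentiable Functions

A trajectory of a gradient flow cannot cross a set of stationary points, but a discrete step can. The first theorem shows that, when the Hessian is continuous, the iterates nevertheless settle in one component of the complement of $K$. No relation between $c_2$ and the size of the Hessian is assumed.

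**Theorem 3.1:** Let the hypotheses of Lemma 2.1 hold with $\phi\in C^2$. Then all but finitely many $x_i$ lie in a single component $U$ of $\mathbb R^n\setminus K$, and $K=\partial U$.

**Proof:** We show that each $a\in K$ has a neighborhood with the following property: if $i$ is large and $x_i$ lies in it, then $x_i$ and $x_{i+1}$ belong to the same component of $\mathbb R^n\setminus K$. Finitely many such neighborhoods cover $K$ and contain all late iterates, so the first assertion will follow. It gives $K\subset\overline U\setminus U=\partial U\subset K$, which is the second.

Suppose first that $\nabla^2\phi(a)=0$. Choose $r$ so that $\|\nabla^2\phi\|\le1/(2c_2)$ within distance $2r$ of $a$. If $\|x_i-a\|<r$, comparison with a nearest point of $K$ gives $\|\nabla\phi(x_i)\|\le d(x_i)/(2c_2)$. The step then has length at most $d(x_i)/2$, so its segment misses $K$.

Otherwise, let $e$ be a unit eigenvector of $\nabla^2\phi(a)$ with non-zero eigenvalue, and let $P$ be the orthogonal projection onto $e^\perp$. By the inverse function theorem,

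$$\Phi(x)\equiv\big(P(x-a),\ e\cdot\nabla\phi(x)\big)$$

maps a neighborhood $V$ of $a$ diffeomorphically onto a cylinder $B\times(-r,r)$, where $B$ is an open ball about $0$ in $e^\perp$. We may take $\Phi^{-1}$ to be Lipschitz. The set $K\cap V$ is contained in the hypersurface $S\equiv\Phi^{-1}(B\times\{0\})$.

If $S\not\subset K$, then $V\setminus K$ is connected. Indeed, it consists of the two sides of $S$ and a non-empty set of points in the closure of both. Since the steps tend to $0$, a smaller neighborhood of $a$ has the required property.

It remains to exclude $S\subset K$. In that case the Lipschitz property gives $d(x)\le\text{const}\cdot\|\nabla\phi(x)\|$ on $V$. Also $|\phi(x)|\le\text{const}\cdot d(x)^2$ near $a$, because $\phi$ and $\nabla\phi$ vanish on $K$. Hence $\sqrt{|\phi|}\le c_3\|\nabla\phi\|$ on some ball about $a$. For $x_i$ in this ball, (2.1) yields

$$\sqrt{\phi(x_i)}-\sqrt{\phi(x_{i+1})}\ \ge\ \frac{\phi(x_i)-\phi(x_{i+1})}{2\sqrt{\phi(x_i)}}\ \ge\ \frac{c_1}{2c_3}\|x_i-x_{i+1}\| .$$

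Choose $i$ so that both $\|x_i-a\|$ and $(2c_3/c_1)\sqrt{\phi(x_i)}$ are less than half the radius of the ball. By summation, the later iterates stay in the ball and have finite total step-length. They therefore converge, a contradiction. □

(The last paragraph is the Łojasiewicz argument, as used in [1].) For the converse we make the iterates follow a narrow valley along a curve.

**Lemma 3.2:** Let the continuum $K$ be the boundary of a connected open set $U$. Then there is an injective, unit-speed $C^\infty$ curve $\gamma:[-2,\infty)\to U$ such that $d(\gamma(t))\to0$ and every point of $K$ is an accumulation point of $\gamma(t)$ as $t\to\infty$.

**Proof:** The set $U$ is open and closed in $\mathbb R^n\setminus K$, so it is a component. Let $\{b_m\}\subset K$ be a sequence all of whose tails are dense in $K$.

If $n\ge3$, choose $p_m\in U$ with $\|p_m-b_m\|<1/m$. By Lemma 2.2, $p_m$ can be joined to $p_{m+1}$ within $U\cap K_{1/m}$. Concatenate these paths smoothly, pausing at each $p_m$, and extend by reflection to a map $c:\mathbb R\to U$. This map is proper, since $d(c(t))\to0$ as $|t|\to\infty$. By Whitney's theorem [5, Chapter 2, Theorem 2.13], a proper smooth map of a $k$-manifold into a manifold of dimension at least $2k+1$ can be approximated by embeddings in the strong topology. Take an embedding within $1/(1+|t|)$ of $c(t)$, and restrict it to $t\ge0$.

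If $n=2$, let $\hat U$ be the component containing $U$ of the complement of $K$ in the Riemann sphere. It is simply connected, and there is a conformal map $f$ of the unit disc onto $\hat U$. We have $|f^{-1}(p)|\to1$ as $p$ approaches $K$. So we can choose $p_m\in U$ with $\|p_m-b_m\|<1/m$ such that the numbers $r_m\equiv|f^{-1}(p_m)|$ are positive and increase strictly to $1$. If $\infty\in\hat U$, we also require $r_1>|f^{-1}(\infty)|$. For a suitable smooth function $\vartheta$, the injective regular curve $r\mapsto f(re^{i\vartheta(r)})$, $r_1\le r<1$, passes through every $p_m$. It approaches $K$ as $r\to1$.

In both cases the curve has infinite length, since $K$ has more than one point. Parametrize it by arc length. □

**Theorem 3.3:** Let the continuum $K$ be the boundary of a connected open set. Then there is a non-negative $\phi\in C^\infty$ such that:

(a) the level sets of $\phi$ are bounded, its zero set is $K$, and $\|\nabla^2\phi\|\le\frac12$ everywhere;

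(b) for all $x_0$ in a non-empty open set, steepest descent takes $\lambda_i=1$ at every step and has $K$ as its set of accumulation points.

**Proof:** *Coordinates.* Take $\gamma$ from Lemma 3.2. It is a closed embedding into $\mathbb R^n\setminus K$, so it has a tubular neighborhood

$$W\equiv\{\gamma(t)+v\mid t>-1,\ v\perp\gamma'(t),\ \|v\|<R(t)\}.$$

Here $R$ is smooth, positive, and so small that $R(t)\le d(\gamma(t))/2$, $R(t)\|\gamma''(t)\|\le\frac12$, and $\gamma(t)$ is the unique point of the curve nearest to $\gamma(t)+v$. Write $\sigma(x)$ and $v(x)$ for the coordinates $t$ and $v$ of $x\in W$. They are smooth, and differentiation of $(x-\gamma(\sigma))\cdot\gamma'(\sigma)=0$ gives

$$\nabla\sigma=\frac{\gamma'(\sigma)}{1-v\cdot\gamma''(\sigma)},\qquad\nabla\big(\tfrac12\|v\|^2\big)=v.\tag{3.1}$$

Put

$$W_0\equiv\{\sigma\ge0,\ \|v\|\le R(\sigma)/2\},\qquad W_1\equiv\{\sigma\ge-\tfrac12,\ \|v\|\le3R(\sigma)/4\}.$$

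Both $W_0\cup K$ and $W_1\cup K$ are compact. Let $\chi:W\to[0,1]$ be smooth, equal to $1$ on $W_0$, and zero outside $W_1$. Let $\phi_1\ge0$ be a $C^\infty$ function with zero set $W_0\cup K$ that is a multiple of $\|x\|^2$ for large $\|x\|$. Scale it so that $\|\nabla^2\phi_1\|\le\frac16$. We will take

$$\phi\equiv\phi_1+\chi F(\sigma)+\tfrac12\chi N(\sigma)\|v\|^2,\tag{3.2}$$

where the last two terms are extended by zero, and $F,N$ are positive functions with negative derivatives.

*Smoothness.* Suppose that, for every $m\ge0$, the functions $F,N$ and their derivatives of order at most $m+2$ are sufficiently small on $[m-1,m]$. Then, on the compact set $W_1\cap\{m-1\le\sigma\le m\}$, the last two terms of (3.2) and their derivatives of order at most $m+2$ each have norm at most $\frac16\min\{1,d^2\}$. Each derivative of these terms is thus $O(d^2)$ near $K$. By induction on the order, they are $C^\infty$ on $\mathbb R^n$, and (a) holds.

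Functions meeting any such list of smallness requirements exist. One may take

$$\sum_{k\ge-1}\epsilon_k\int_t^\infty\beta(u-k)\,du,$$

where $\beta$ is smooth, positive on $(-1,1)$ and zero elsewhere, and the $\epsilon_k>0$ are small. The $k$th term vanishes for $t\ge k+1$, so it affects only finitely many of the requirements.

*Choice of $N$ and $F$.* Fix such an $N\le1$. For $m\ge0$, let $\nu_m$ be its minimum on $[m,m+1]$, and let $A_m\ge1$ bound $|N'|$ and $\|\gamma''\|$ on $[m,m+2]$. Choose $w_m>0$ decreasing to $0$ such that $48A_mw_m\le\nu_m$ and, for all $t\in[m,m+1]$:

- $w_m\le R(t)/2$;
- the closed ball of radius $2w_m$ about $\gamma(t)$ lies in $W$, and $\frac12\le\nabla\sigma\cdot\gamma'(t)\le2$ on that ball.

Finally, choose $F$ with the additional requirement $|F'|\le w_{m+1}^2$ on $[m,m+1]$.

*One step.* By (a), the step-size $1$ is always accepted. Let $x=\gamma(t)+v\in W$, with $t=\sigma(x)\in[m,m+1)$ and $\|v\|\le w_m$. On $W_0$ we have $\nabla\phi_1=\nabla\chi=0$. By (3.1), the successor of $x$ is

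$$x^+=\gamma(t)+(1-N(t))v+\tau\gamma'(t),\qquad
\tau\equiv\frac{|F'(t)|+\frac12|N'(t)|\,\|v\|^2}{1-v\cdot\gamma''(t)} .$$

With $\omega\equiv\max\{\|v\|,w_{m+1}\}\le w_m$, we have

$$\tfrac23|F'(t)|\le\tau\le3A_m\omega^2\le\nu_m\omega/16 .$$

The point $\gamma(t)+(1-N(t))v$ has $\sigma=t$, and the segment from it to $x^+$ lies within $2w_m$ of $\gamma(t)$. Therefore

$$\tfrac13|F'(t)|\le\sigma(x^+)-t\le\nu_m\omega/8.\tag{3.3}$$

Since $\|v(x^+)\|$ is the distance from $x^+$ to the curve,

$$\|v(x^+)\|\le\|x^+-\gamma(t+\tau)\|\le(1-\nu_m)\omega+\tfrac12A_m\tau^2\le(1-\nu_m/2)\,\omega.\tag{3.4}$$

*The whole sequence.* Suppose that an iterate satisfies

$$m\le\sigma\le m+\tfrac14,\qquad\|v\|\le w_m.\tag{3.5}$$

As long as $\|v\|>w_{m+1}$, it decreases geometrically by (3.4). By (3.3), the total increase of $\sigma$ during these steps is at most $(\nu_mw_m/8)(2/\nu_m)\le\frac14$. Thus $\|v\|\le w_{m+1}$ is reached while $\sigma\le m+\frac12$. By (3.4), every later step that starts with $\sigma<m+1$ preserves this bound. By (3.3), $\sigma$ reaches $m+1$ in finitely many steps and overshoots by at most $\frac14$. So a later iterate satisfies (3.5) with $m+1$ in place of $m$.

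Now start in the open set $\{0<\sigma<\frac14,\ \|v\|<w_0\}$. Then $\sigma(x_i)$ increases to infinity with increments tending to $0$, and $v(x_i)\to0$. The sequence has the same accumulation points as $\gamma$, which proves (b). □

Theorems 3.1 and 3.3 together give the characterization.

**Corollary 3.4:** For a continuum $K\subset\mathbb R^n$ the following are equivalent: (a) $K$ is attainable in $C^2$; (b) $K$ is attainable in $C^\infty$; (c) $K$ is the boundary of a connected open set.

**Example 1:** Every nowhere dense continuum with connected complement is attainable in $C^\infty$. This includes plane arcs of positive area, and the Menger sponge in $\mathbb R^3$. In the plane, a circle together with a diameter is not attainable in $C^2$, since it is not the boundary of any of its three complementary components. □

## 4. Functions with Continuous or Hölder Gradients

Below $C^2$, the iterates may pass from one component to another infinitely often. By (2.3), however, the sum of squares of all future steps is bounded by a multiple of $\phi(x_i)$, which is small near $K$. We will show that this is the only obstacle.

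For $a,b\in K$, an *$\eta$-chain from $a$ to $b$* is a finite sequence $y_0,\dots,y_N$ such that

$$\|y_0-a\|<\eta,\qquad\|y_N-b\|<\eta,\qquad0<d(y_i)<\eta\quad(0\le i\le N).$$

For any finite sequence we write $s_j\equiv\|y_j-y_{j+1}\|$, and call $e_i\equiv\sum_{i\le j<N}s_j^2$ its *tail sums*.

Let $0<\alpha\le1$. We say that $K$ satisfies the *chain condition of order $\alpha$* if there is a constant $M$ such that, for all $a,b\in K$ and $\eta>0$, some $\eta$-chain from $a$ to $b$ satisfies

$$e_i\le M\,d(y_i)^{1+\alpha}\qquad(0\le i\le N).\tag{4.1}$$

The *chain condition of order $0$* is defined in the same way, with (4.1) replaced by $e_i\le\eta\,d(y_i)$.

A chain may nearly intersect itself, and its step-lengths may increase abruptly. Either feature can prevent its steps from being values of a gradient with the required continuity. The next lemma removes both, at the cost of absolute constants.

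**Lemma 4.1:** Let $y_0,\dots,y_N$ be points with $y_0\ne y_N$ and tail sums $e_i$. There is a subsequence of distinct points $z_l=y_{i(l)}$, $0\le l\le L$, with $L\ge1$ and $i(L)=N$, that has the following properties. Put $r_l\equiv\|z_l-z_{l+1}\|$ for $l<L$, $r_L\equiv0$, and $f_l\equiv\sum_{k\ge l}r_k^2$. Then

(a) $f_l\le4e_{i(l)}$;

(b) $\sum_{k=l}^{m}r_k^2\le12\,\|z_l-z_m\|^2$ whenever $l<m$;

(c) $\|z_0-y_0\|\le\sqrt{e_0}$.

**Proof:** Among the subsequences with the same first and last points, take one with the least sum of squared steps and, subject to that, the fewest points. Its tail sums do not exceed the original ones at the same points, since otherwise the original tail could be substituted. It therefore suffices to treat this subsequence, which we rename $y_0,\dots,y_N$. Since deleting points cannot lower the sum,

$$\sum_{i\le k<j}s_k^2\le\|y_i-y_j\|^2\qquad(i<j).\tag{4.2}$$

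The points are distinct, for otherwise (4.2) would give a step of length zero, which could be deleted.

We now select points backwards, beginning with $y_N$ and $y_{N-1}$. Let $z$ be the point most recently selected, and let $r$ be its distance from the point selected just before it. Let $p$ be the least index with $\|y_p-z\|<r/2$. If $p=0$, stop. Otherwise select $y_{p-1}$ and repeat. Listed in their original order, the selected points satisfy

$$r_l\le s_{i(l)}+\tfrac12r_{l+1}\ \ (l<L),\qquad\|z_l-z_m\|\ge\tfrac12r_m\ \ (l<m),\qquad\|z_0-y_0\|<\tfrac12r_0.\tag{4.3}$$

The first inequality gives $r_k^2\le2s_{i(k)}^2+\frac12r_{k+1}^2$. Summing over $l\le k<m$ and rearranging, we obtain

$$\sum_{l\le k<m}r_k^2\le4\sum_{l\le k<m}s_{i(k)}^2+r_m^2 .$$

With $m=L$ this proves (a), and (c) then follows from (4.3). For general $m$, it shows with (4.2) that the sum in (b) is at most $4\|z_l-z_m\|^2+2r_m^2$. The second inequality of (4.3) completes the proof. □

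We use Whitney's extension theorem in the following form ([14]; [11, Chapter VI]). Let $X\subset\mathbb R^n$ be compact, let $E:X\to\mathbb R$ and $g:X\to\mathbb R^n$, and for distinct $x,x'\in X$ put

$$Q(x,x')\equiv\frac{|E(x')-E(x)-g(x)\cdot(x'-x)|}{\|x'-x\|}+\|g(x')-g(x)\| .$$

If $Q\to0$ uniformly as $\|x'-x\|\to0$, then there is $\phi\in C^1$ with $\phi=E$ and $\nabla\phi=g$ on $X$. If $Q\le\text{const}\cdot\|x'-x\|^\alpha$, where $0<\alpha\le1$, then $\phi$ may be taken in $C^{1,\alpha}$.

**Theorem 4.2:** Let $0\le\alpha\le1$. For a continuum $K\subset\mathbb R^n$ the following are equivalent:

(a) $K$ is attainable in $C^{1,\alpha}$;

(b) $K$ is the set of accumulation points of a bounded sequence of gradient type for some $\phi\in C^{1,\alpha}$;

(c) $K$ satisfies the chain condition of order $\alpha$.

**Proof:** Clearly (a) implies (b). Assume (b). Since $\phi$ and $\nabla\phi$ vanish on $K$, we have $\phi=O(d^{1+\alpha})$ uniformly near $K$ if $\alpha>0$, and $\phi=o(d)$ if $\alpha=0$. Choose large $p<q$ with $x_p$ near $a$ and $x_q$ near $b$. By Lemma 2.1, $x_p,\dots,x_q$ is a chain of the required kind. Thus (c) holds.

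Now assume (c). We construct a steepest descent sequence in blocks.

*One block.* Take an $\eta$-chain as in (c), with $\eta\le1$. Extend it along the segment from its last point to a nearest point of $K$, using $J$ equal steps. At each new point the tail sum is at most $d^2$. If $J$ is large, the tail sum at each old point increases by at most the value of $d^2$ there. The extended sequence therefore satisfies $e_i\le M'd(y_i)^{1+\alpha}$, where $M'=M+1$ if $\alpha>0$ and $M'=2\eta$ if $\alpha=0$.

Apply Lemma 4.1, and call the result $z_0,\dots,z_L$ an *$\eta$-block from $a$ to $b$*. Its last point lies in $K$, within $2\eta$ of $b$. Its other points lie in $K_\eta\setminus K$. By parts (a) and (c) of the lemma, both $f_0$ and $\|z_0-a\|$ tend to $0$ with $\eta$.

*Joining the blocks.* Let $\{b_m\}\subset K$ have all its tails dense in $K$. Take $a_1\in K$ and $\eta_1=1$. Given $a_m$ and $\eta_m$, let $z^m_0,\dots,z^m_{L_m}$ be an $\eta_m$-block from $a_m$ to $b_m$, with step-lengths $r^m_l$, tail sums $f^m_l$ and constant $M'_m$. Put

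$$a_{m+1}\equiv z^m_{L_m},\qquad\mu_m\equiv\min_{l<L_m}d(z^m_l)\in(0,\eta_m).$$

Choose $\eta_{m+1}\le\mu_m/2$ so small that the next block satisfies

$$\|z^{m+1}_0-a_{m+1}\|\le\mu_m,\qquad f^{m+1}_0\le\mu_m^2/2.\tag{4.4}$$

Let $\{x_i\}$ list the points of the successive blocks, omitting the last point of each. These points are distinct, and $d(x_i)\to0$. Since $\|z_0^{m+1}-b_m\|\le3\eta_m\to0$, their set of accumulation points is $K$. Define

$$g_i\equiv x_i-x_{i+1},\qquad E_i\equiv\sum_{j\ge i}\|g_j\|^2 .$$

Only the last step of each block has been changed. In block $m$ that step had length at least $\mu_m$, so by (4.4) it has at most doubled. Moreover, $f^m_l\ge\mu_m^2$ for $l<L_m$. Thus (4.4) gives $f_0^{m+1}\le f_0^m/2$ and $\sum_{k>m}f_0^k\le\mu_m^2$. For $x_i=z^m_l$ it follows that

$$\|g_i\|\le2r^m_l,\qquad E_i\le4(f^m_l+\mu_m^2)\le8f^m_l\le32M'_m\,d(x_i)^{1+\alpha}.\tag{4.5}$$

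*Extension.* On the compact set $X\equiv K\cup\{x_i\}$, prescribe the value $E_i$ and the gradient $g_i$ at $x_i$, and the value $0$ and the gradient $0$ on $K$. Consider two points of $X$ at distance $\Delta>0$, in either order. If both lie in $K$, then $Q=0$.

Suppose both belong to the same block. By Lemma 4.1(b), their values differ by at most $12\Delta^2$, and their gradients have norm at most $7\Delta$. Hence $Q\le33\Delta$.

In the remaining case, one point is $x_i$ in block $m$, and the other lies in a later block or in $K$. Then $\Delta\ge d(x_i)/2\ge\mu_m/2$. Both values lie in $[0,E_i]$, and both gradients have norm at most $\sqrt{E_i}$. By (4.5),

$$Q\le E_i/\Delta+3\sqrt{E_i}\le128M'_m\Delta^\alpha+3\sqrt{128M'_m}\;\Delta^{(1+\alpha)/2}.$$

If $\alpha>0$, this is $O(\Delta^\alpha)$, since $\Delta$ is bounded and $(1+\alpha)/2\ge\alpha$. If $\alpha=0$, then $\Delta\to0$ forces $m\to\infty$, so $M'_m=2\eta_m\to0$ and $Q\to0$ uniformly.

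Whitney's theorem now supplies $\phi\in C^{1,\alpha}$ such that

$$x_i-\nabla\phi(x_i)=x_{i+1},\qquad\phi(x_i)-\phi(x_{i+1})=\|\nabla\phi(x_i)\|^2 .$$

The step-size $1$ is accepted at every iteration, so steepest descent generates $\{x_i\}$. This proves (a). □

## 5. Applications of the Chain Condition

We first show that the chain condition is a real restriction, even at order $0$.

**Example 2:** Let $K\subset\mathbb R^2$ consist of the circles about the origin of radii $1$ and $1-1/k$ ($k\ge2$), together with the segment from $a=(\frac12,0)$ to $b=(2,0)$. This is a nowhere dense continuum of area zero. It is not attainable in $C^1$.

To see this, let $\|y\|=1-t$ with $0<t\le1$. If $1/(k+1)\le t\le1/k$ with $k\ge2$, then $d(y)\le1/(2k(k+1))\le t^2$. If $t\ge\frac12$, then $d(y)\le t-\frac12\le t^2$. For $\eta<\frac12$, every $\eta$-chain from $a$ to $b$ has a step that leaves the open unit disc. At this step,

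$$e_i\ge(1-\|y_i\|)^2\ge d(y_i)>\eta\,d(y_i).$$

The chain condition of order $0$ therefore fails. □

The restriction is nevertheless not topological, even at order $1$. The following proof uses a category argument of the kind by which Oxtoby and Ulam [9] move sets of first category to null sets.

**Theorem 5.1:** Let $K\subset\mathbb R^n$ be a nowhere dense continuum. Then there are homeomorphisms $h$ of $\mathbb R^n$, arbitrarily close to the identity in the uniform norm, such that $h(K)$ is attainable in $C^{1,1}$.

**Proof:** Fix a cube containing $K$ in its interior. The homeomorphisms equal to the identity outside this cube form a complete metric space under

$$\sup\|h_1-h_2\|+\sup\|h_1^{-1}-h_2^{-1}\|.$$

Let $O_k$ consist of those $h$ such that, for all $a,b\in K$, the set $h(K)$ has a $(1/k)$-chain from $h(a)$ to $h(b)$ satisfying

$$e_i<22n\operatorname{dist}(y_i,h(K))^2\quad\text{for all } i.\tag{5.1}$$

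A given chain serves for an open set of triples $(a,b,h)$. Since $K\times K$ is compact, $O_k$ is open. By Baire's theorem and Theorem 4.2, it suffices to prove that $O_k$ is dense.

Given $h$, divide the large cube into a grid of closed cubes of side $\ell$, where $\ell\sqrt n<1/k$. Let $q$ be the number of grid cubes that meet $h(K)$. Each grid cube contains a ball that misses $h(K)$. Expand radially from the center of this ball, keeping the boundary of the cube fixed. In this way we obtain a homeomorphism $u$ that preserves every grid cube and moves $h(K)$ to within $2^{-q}\ell/4$ of the grid faces. The set $K'\equiv u(h(K))$ meets the same $q$ cubes. By the uniform continuity of $h^{-1}$, the map $u\circ h$ tends to $h$ in the metric as $\ell\to0$. It remains to show that $u\circ h\in O_k$.

Since $K'$ is connected, any two of its points lie in the first and last of a sequence $B_0,\dots,B_J$ of distinct grid cubes meeting $K'$, in which $B_{j-1}$ and $B_j$ share a vertex $p_j$. Here $J<q$. Let $o_j$ be the center of $B_j$. Start at $o_0$. For $j=1,\dots,J$, travel along a segment in $B_{j-1}$ to $p_j+2^{-j}(o_{j-1}-p_j)$, and then jump to $p_j+2^{-j}(o_j-p_j)$.

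The part of this route in $B_j$ is at distance at least $2^{-j-1}\ell/2$ from the grid faces. It is therefore at distance at least $2^{-j-1}\ell/4$ from $K'$. The squares of the subsequent jumps sum to at most

$$\sum_{i>j}n\ell^24^{-i}=\tfrac{64}{3}\,n\,(2^{-j-1}\ell/4)^2 .$$

Subdividing the segments finely makes their contribution to the tail sums arbitrarily small, so (5.1) holds. The resulting sequence is a $(1/k)$-chain because the cubes have diameter less than $1/k$. □

We next give a sufficient condition in terms of size. Call $K$ *porous* if there is a constant $P$ such that, for every $x\in\mathbb R^n$ and $0<\rho\le1$, some $x'$ satisfies $\|x'-x\|\le P\rho$ and $d(x')\ge\rho$.

**Theorem 5.2:** Let $K$ be a porous continuum, and suppose that $K_\rho$ has volume $O(\rho^\beta)$ as $\rho\to0$. Then $K$ is attainable in $C^{1,\alpha}$ for every $\alpha\in[0,1]$ with $\alpha<\beta$.

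**Proof:** Fix $a,b\in K$ and $\eta\le1$, and join $a$ to $b$ by a polygonal path in $K_{\eta/4}$. For small $\rho$, mark $O(1/\rho)$ points along it, including the ends, at consecutive distances at most $\rho$. Translate all the points by a common vector of norm less than $\eta/4$. By averaging over this vector, we can arrange that only $O(\rho^{\beta-1})$ of them lie in $K_{2\rho}$.

Move each of those points by at most $P\rho$ to a point where $d\ge\rho$. The steps adjacent to moved points have length at most $(2P+1)\rho$, so their squares sum to $O(\rho^{1+\beta})$. Every other step runs along a segment on which $d\ge\rho$, and we subdivide it finely. For small $\rho$ the result is an $\eta$-chain with

$$e_i\le e_0\le\eta\rho^{1+\alpha}\le\eta\,d(y_i)^{1+\alpha}.$$

Theorem 4.2 applies. □

The bound on $\alpha$ cannot be raised in general. For $0<\theta<\frac12$, let $Z_\theta\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end intervals of relative length $\theta$. Put

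$$D_\theta\equiv\frac{\log2}{\log(1/\theta)},\qquad T_\theta\equiv(Z_\theta\times[0,1])\cup([0,1]\times Z_\theta).$$

We use the classical fact that $\sum|I|^{D_\theta}$ is bounded below by a positive constant over all covers of $Z_\theta$ by intervals $I$.

**Theorem 5.3:** A continuum $K\subset\mathbb R^2$ that contains $T_\theta$ is not attainable in $C^{1,\alpha}$ for any $\alpha>1-D_\theta$.

**Proof:** Write $D=D_\theta$ and $\kappa\equiv(2-D)/(1+\alpha)<1$, and suppose that the chain condition holds. Take an $\eta$-chain from $(\theta,\theta)$ to $(0,0)$ that satisfies (4.1). Call step $j$ a *crossing* if its segment meets $K$. For a crossing we have $s_j\ge d(y_j)\ge(e_j/M)^{1/(1+\alpha)}$, and so

$$s_j^D=s_j^2\,s_j^{D-2}\le M^\kappa(e_j-e_{j+1})\,e_j^{-\kappa}.$$

Since $e_0\le M\eta^{1+\alpha}$, it follows that

$$\sum_{\text{crossings}}s_j^D\le M^\kappa\int_0^{e_0}u^{-\kappa}\,du\longrightarrow0\qquad(\eta\to0).\tag{5.2}$$

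For small $\eta$, the polygon through the chain starts inside the square $(\theta^2,1-\theta^2)^2$ and ends outside it. Up to its first exit, one coordinate takes every value in $[\theta^2,\theta-\eta]$ or every value in $[\theta+\eta,1-\theta^2]$. Each of these intervals contains a part of $Z_\theta$ similar to $Z_\theta$ with ratio $\theta^3$. A point of the square with a coordinate in $Z_\theta$ belongs to $K$. Hence the projections of the crossings cover that part of $Z_\theta$. The sum in (5.2) is therefore bounded away from $0$, a contradiction. □

The continuum $T_\theta$ is porous, and its $\rho$-neighborhood has area $O(\rho^{1-D_\theta})$. It is thus attainable for $\alpha<1-D_\theta$ and not for $\alpha>1-D_\theta$. Since $D_\theta$ ranges over $(0,1)$, different exponents $\alpha\in[0,1]$ give different families of attainable continua.

To settle borderline cases we use one more lemma.

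**Lemma 5.4:** Let $K$ be a continuum, $0<\alpha\le1$, and $M>0$. Suppose that for all $a,b\in K$ and $\eta>0$ there is a polygonal path $\Gamma$, parametrized by arc length, such that:

(a) its ends lie outside $K$, within $\eta$ of $a$ and $b$ respectively;

(b) for arbitrarily small $\rho>0$, the components $I$ of $\{t\mid d(\Gamma(t))<\rho\}$ satisfy $\sum|I|^2\le M\rho^{1+\alpha}$.

Then $K$ is attainable in $C^{1,\alpha}$.

**Proof:** By compactness, the part of $\Gamma$ outside $K_\eta$ is contained in finitely many disjoint closed subpaths that miss $K$ and have their ends in $K_\eta$. By Lemma 2.2, each can be replaced by a polygonal path in $K_\eta\setminus K$. This does not affect (b) for small $\rho$. So we may assume that $\Gamma:[0,\ell]\to K_\eta$.

Take $\rho$ as in (b), smaller than the values of $d$ at the ends, and let $S\equiv\{t\mid d(\Gamma(t))\ge\rho\}$. For $\epsilon>0$, select the least and greatest points of each non-empty set $S\cap[k\epsilon,(k+1)\epsilon]$. Two consecutive selected points are either within $\epsilon$ of each other or are the ends of a component $I$. Their images form an $\eta$-chain with $d\ge\rho$ and $e_0\le M\rho^{1+\alpha}+\epsilon\ell$. For small $\epsilon$, (4.1) holds with the constant $2M$. □

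**Example 3:** Let $K$ be a circle in the plane together with a diameter. Any two points outside $K$ can be joined by a polygonal path that meets $K$ at most once, along a normal. For small $\rho$ there is then at most one component $I$, and it has length $2\rho$. Thus $K$ is attainable in $C^{1,1}$. By Example 1, the hypothesis $\phi\in C^2$ in Theorem 3.1 cannot be weakened to $\phi\in C^{1,1}$. □

The standard *Sierpiński carpet* is obtained by dividing $[0,1]^2$ into nine equal squares, removing the open middle one (a *hole*), and repeating in each of the other eight. The retained squares of side $3^{-j}$ are the *cells of level $j$*.

**Corollary 5.5:** The standard Sierpiński carpet in $\mathbb R^2$ is attainable in $C^{1,\alpha}$ if and only if

$$\alpha\le1-\frac{\log2}{\log3}=0.369\ldots$$

**Proof:** Let $K$ be the carpet and $D\equiv\log2/\log3$. Since $K\supset T_{1/3}$, necessity follows from Theorem 5.3. For sufficiency we verify the hypotheses of Lemma 5.4 with $\alpha=1-D$.

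Given $a\in K$, choose nested cells $B_0\supset\dots\supset B_J\ni a$ of levels $0,\dots,J$, with $\operatorname{diam}B_J<\eta$. Join the center of $B_{j-1}$ to that of $B_j$ by one axis-parallel segment of length $3^{-j}$, or by two such segments meeting at the center of another cell of level $j$. Do the same for $b$, and let $\Gamma$ traverse the first route backwards and then the second. For each $j\in\{1,\dots,J\}$, the path has at most four segments of level $j$.

A segment of level $j$ consists of two half-midlines of squares of side $3^{-j}$, each square being a cell or a hole. The midline of a cell meets $K$ in a scaled copy of $Z_{1/3}$, and each gap of this copy is a midline of a hole. Consequently, at any point of the segment, $d$ equals the distance to the nearest point of $K$ on the segment.

Let $\rho=3^{-k}/2$ with $k>J$. At the ends of each segment we have $d\ge\rho$. The points of $K$ on a segment of level $j$ are covered by at most $2^{k-j}$ intervals of length $3^{-k}$. These are at least $2\rho$ apart, except for two that may abut at the midpoint. So the set where $d<\rho$ is covered by at most $2^{k-j}$ disjoint open intervals of length at most $3\cdot3^{-k}$. Summing over the segments gives

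$$\sum|I|^2\le4\sum_{j\ge1}2^{k-j}\cdot9\cdot9^{-k}=36\,(2/9)^k=36\,(2\rho)^{2-D}.$$

The constant does not depend on $a$, $b$ or $\eta$, and $2-D=1+\alpha$. □

## 6. Conclusions

For bounded sequences of gradient type, the continuum alternative in Meyer's Theorem 2.4 can be strengthened, and the strongest conclusion about the continuum has been found in each of the classes considered. For $C^k$, $2\le k\le\infty$, the continuum is the boundary of a connected open set. For $C^{1,\alpha}$, $0\le\alpha\le1$, it satisfies the chain condition of order $\alpha$. In each case, steepest descent with unit steps already realizes every continuum that the conclusion allows.

The necessity proofs use the step-length bound (2.2). They make no claim about methods for which that bound may fail, such as steepest descent with an unrestricted exact line search.

## Appendix

### A Comparison with Earlier Results on Descent Methods

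Connectedness of the set of accumulation points is the conclusion obtained in [7] and [8], and again for backtracking on $C^1$ functions in [12]. In the other direction, Curry [4] describes a valley spiralling towards a circle, and [1] and [10] give smooth gradient flows of this kind. Besançon and Le [3] adapt the function of [1] to obtain non-convergent discrete sequences, including gradient descent sequences.

The idea of a winding valley in Theorem 3.3 comes from these examples. That theorem carries it out for every continuum on which it can succeed, with discrete steps and an open set of starting points. We know of no earlier form of Theorem 3.1, of the chain condition, or of the thresholds in section 5.

### A Comparison with Limit Sets of Flows

Vinograd [13] characterized the limit sets of flows on the two-dimensional sphere as the boundaries of simply connected domains. Jiménez López and Soler López [6] treat non-recurrent orbits on $S^n$. The topological condition in Corollary 3.4 is the one familiar from that theory, and Lemmas 2.2 and 3.2 are tools of the same kind.

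Those results concern general vector fields, whose trajectories are connected sets. They do not supply a Euclidean gradient, and they do not apply to sequences that can step over their limit sets. Theorem 5.1 and Example 3 show that the distinction matters. When the gradient is Lipschitz, the gradient flow is well defined and cannot cross a stationary set, but steepest descent can accumulate on continua that are not the boundary of any connected open set.

### Other Sources of the Methods

The use of the extension theorem to build a function from data prescribed on a fractal set goes back to Whitney [15]. The number $\log2/\log3$ also appears in the computation of the topological Hausdorff dimension of the carpet in [2]. It arises there from the same two facts as in Corollary 5.5: the carpet contains $Z_{1/3}\times[0,1]$, and its midlines meet it in copies of $Z_{1/3}$.
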